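\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lessapprox}
\allowdisplaybreaks

\title{Pairwise Ranking from Lists:\\ Minimax Rates for Every List Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nonparametric ranking theory usually assumes that any two training objects can be compared, whereas ranking data usually consist of separate short lists. We determine, up to logarithmic factors, the minimax excess ranking risk and the minimax squared error when $n$ objects are ranked in lists of length $k$. The results hold for every $k$, on finite input spaces and on Besov classes over domains of given box-counting dimension. For the ranking risk, a list below a critical length is worth $k^3$ independent comparisons, although it contains fewer than $k^2$. Lists of length $n^{1/6}$ are always as good as the $n$ real-valued labels, and the exponent $1/6$ is sharp. For the squared error the sharp exponent is $1/5$. We also exhibit a regime in which every algorithm based on a pairwise loss needs about $k$ times as many lists as the optimal one.
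\end{abstract}

\section{Introduction}\label{sec:intro}

Search engines, recommender systems and preference surveys collect ranked lists. An assessor orders a few objects, and objects from different lists are never compared. This paper determines how much such data reveal about the best way to order a new pair.

We work in the \emph{pairwise ranking} model of \cite{CLV,LS}. An object $(X,Y)$, consisting of a feature and a real label, is drawn from a distribution $P$ on $\X\times\R$ with marginal $P_\X$. A \emph{ranking rule} $g:\X^2\to\R$ places $x$ above $x'$ when $g(x,x')\ge0$. For two independent objects, its \emph{ranking risk} is
\[
\mathcal R(g):=\PP\big(Y>Y',\,g(X,X')<0\big)+\PP\big(Y<Y',\,g(X,X')\ge0\big).
\]
This risk is minimized by
\[
f_P(x,x'):=\E\big[\sgn(Y-Y')\mid X=x,\ X'=x'\big].
\]
Writing $\|\cdot\|_r$ for the norm of $\mathcal L_r(P_\X\otimes P_\X)$, the \emph{excess ranking risk} satisfies
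\begin{equation}\label{excess}
\mathcal E(g):=\mathcal R(g)-\mathcal R(f_P)=\E\big[|f_P|\cdot|\I\{g\ge0\}-\I\{f_P\ge0\}|\big]\le\|g-f_P\|_1 .
\end{equation}
Our second criterion is $\|g-f_P\|_2^2$. In the absence of ties it is the excess square-loss risk studied in \cite{LS}. The conditional laws of $Y$ are not assumed to have any parametric form, so the optimal rule may contain cycles.

The data consist of $m$ lists of length $k\ge2$. The $n:=mk$ objects $(X_{la},Y_{la})$, $l\le m$, $a\le k$, are i.i.d.\ with law $P$. We observe all the features and the signs $\sgn(Y_{la}-Y_{lb})$ within each list. The usual approach, which includes RankSVM \cite{Joa} and RankNet \cite{Bur}, minimizes
\begin{equation}\label{pairwise}
\sum_{l=1}^m\sum_{a\ne b}\psi\big(\sgn(Y_{la}-Y_{lb})\,g(X_{la},X_{lb})\big)+\operatorname{pen}(g)
\end{equation}
for some loss $\psi$ and some penalty. Lei and Shi \cite{LS} obtained learning rates for \eqref{pairwise} with a Gaussian kernel penalty when the sample is a single list, that is, $k=n$.

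It is natural to expect that a list is worth between $k$ and $\binom k2$ independent comparisons. In the Plackett--Luce model it is worth about $k$, and breaking the lists into pairs is essentially harmless \cite{HOX}. We show that the nonparametric problem behaves differently. The paper makes three contributions.
\begin{itemize}
\item On an input space of $D$ items, we find both minimax risks up to logarithms for all $m$, $k$ and $D\le n$ (Theorem \ref{thm:finite}). The ranking risk is the rate with observed labels plus a term that depends on $m$ and $k$ only through $mk^3$. This gives the list lengths at which labels stop being helpful (Corollary \ref{cor}).
\item We prove that methods of the form \eqref{pairwise} cannot in general attain this rate, whatever the loss and the penalty (Theorem \ref{thm:pair}).
\item We find both minimax risks under the Besov smoothness and box-counting dimension assumptions of \cite{LS}, for every $k$ and with no density condition on $P_\X$ (Theorem \ref{thm:besov}).
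\end{itemize}

The exponent $3$ arises as follows. Split the pairs in a list into those that are nearly adjacent and those that are far apart. Whatever $P$ is, the mean contribution of the far pairs to $f_P$ is essentially a matrix of rank about $k$. It has about $Dk$ parameters and is seen through about $mk^2$ comparisons, so estimating it costs $D/n$ in squared error, as much as if labels were observed. The near pairs may contribute a matrix of full rank. But only about $mk$ of the $mk^2$ terms in the empirical average are near, so their variance is of order $mk/(mk^2)^2=1/(mk^3)$.

Section \ref{sec:main} states the results and Section \ref{sec:related} compares them with earlier work. Sections \ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds on finite spaces. Section \ref{sec:besov} transfers them to Besov classes.

\section{Main Results}\label{sec:main}

The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. We write $u\la v$ if $u\le C(\log n)^Cv$, and $u\approx v$ if $u\la v$ and $v\la u$. On finite input spaces all constants are absolute. Estimators may be randomized and do not know $P_\X$.

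Let $\mathcal P_D$ be the set of all distributions on $\{1,\dots,D\}\times\R$. Define
\begin{align}
\eps_1(D)&:=\Big(\frac{D}{mk}\Big)^{1/2}+\min\bigg\{\Big(\frac{D^2}{mk^3}\Big)^{1/2},\ \Big(\frac{D}{mk^3}\Big)^{1/3}\bigg\},\label{eps1}\\
\eps_2^2(D)&:=\frac{D}{mk}+\min\bigg\{\frac{D^2}{mk^2},\ \frac{D}{m^{3/4}k^2},\ \frac{D^{2/3}}{m^{2/3}k^{5/3}}\bigg\}.\label{eps2}
\end{align}

\begin{theorem}\label{thm:finite}
For all $m\ge1$, $k\ge2$ and $3\le D\le n$,
\[
\inf_{\widehat f}\sup_{P\in\mathcal P_D}\E\,\mathcal E(\widehat f)\approx\eps_1(D),
\qquad
\inf_{\widehat f}\sup_{P\in\mathcal P_D}\E\|\widehat f-f_P\|_r^r\approx\eps_r^r(D)\quad(r=1,2).
\]
If the labels themselves are observed, the same holds with $\sqrt{D/n}$ in place of $\eps_1(D)$ and $\eps_2(D)$.
\end{theorem}

The second terms of \eqref{eps1} and \eqref{eps2} equal $(DK_1/(nk^2))^{1/2}$ and $DK_2/(nk)$, where
\begin{equation}\label{K}
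K_1:=\min\{D,(nk^2/D)^{1/3}\},\qquad K_2:=\min\{D,m^{1/4},(n/D)^{1/3}\}.
\end{equation}
They are at most the first terms exactly when $k\ge k_1$ and $k\ge k_2$, respectively, where
\[
k_1:=\min\{D^{1/2},(n/D)^{1/4}\},\qquad k_2:=\min\{D,n^{1/5},(n/D)^{1/3}\}.
\]
Both thresholds attain their maximum at $D=n^{1/3}$. This gives the following consequence.

\begin{corollary}\label{cor}
The following statements hold up to logarithmic factors.
\begin{enumerate}
\item If $k\le k_1$, then $m$ lists of length $k$ have the same minimax ranking risk as $mk^3$ independent comparisons.
\item For every $D$, lists of length $k\ge n^{1/6}$ attain the minimax ranking risk of $n$ labelled objects. Lists of length $k\ge n^{1/5}$ also attain their minimax squared error. Neither exponent can be lowered.
\end{enumerate}
\end{corollary}

We next turn to the pairwise approach. Call an estimator \emph{count-based} if it depends on the data only through the features and through the total numbers of wins, ties and losses for each pair of items. Every algorithm of the form \eqref{pairwise} is count-based, since its objective is a function of these totals.

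\begin{theorem}\label{thm:pair}
There are absolute constants $c,C>0$ such that, if $2\le k\le D$ and $m\ge CD^{48}$, every count-based estimator satisfies
\[
\sup_{P\in\mathcal P_D}\E\,\mathcal E(\widehat f)\ge c\,\frac{D}{\sqrt{mk^2}} .
\]
\end{theorem}

For $k\le\sqrt D$, Theorem \ref{thm:finite} gives risk $\la D/\sqrt{mk^3}$. In this regime count-based methods therefore need about $k$ times as many lists. We have not optimized the exponent $48$. What matters is that the condition is polynomial in $D$, so that the logarithms in Theorem \ref{thm:finite} cannot absorb the gap when $k$ is a power of $D$.

Now let $\X\subset\R^d$ be compact, and let $\mathcal N(\X,h)$ be its covering number at radius $h$ in the maximum norm.

\begin{assumption}\label{ass:dim}
There are $\varrho,c_\X,C_\X>0$ such that $c_\X h^{-\varrho}\le\mathcal N(\X,h)\le C_\X h^{-\varrho}$ for all $0<h\le1$.
\end{assumption}

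Fix $\alpha,C_0>0$, set $s:=\lfloor\alpha\rfloor+1$, and let $\Delta_u^sF(z):=\sum_{j=0}^s(-1)^{s-j}\binom sjF(z+ju)$.

\begin{assumption}\label{ass:besov}
The function $f_P$ agrees $P_\X\otimes P_\X$-almost everywhere with a Borel function $F:\R^{2d}\to[-C_0,C_0]$ such that $\|\Delta^s_uF\|_2\le C_0|u|^\alpha$ for all $u\in\R^{2d}$.
\end{assumption}

This is a ball for the Besov seminorm $\mathcal B^\alpha_{2,\infty}(P_\X^2)$ used in \cite{HS,LS}. Let $\mathcal P^\alpha(\X)$ be the set of distributions on $\X\times\R$ that satisfy Assumption \ref{ass:besov}, and define
\begin{align*}
\eps_1^*&:=n^{-\frac{\alpha}{2\alpha+\varrho}}+(nk^2)^{-\frac{\alpha}{2\alpha+\varrho+\min\{\alpha,\varrho\}}},\\
\eps_2^*&:=n^{-\frac{\alpha}{2\alpha+\varrho}}+\min\Big\{(nk)^{-\frac{\alpha}{2\alpha+2\varrho}},\ (n^{3/4}k^{5/4})^{-\frac{\alpha}{2\alpha+\varrho}},\ (nk^{3/2})^{-\frac{\alpha}{3\alpha+\varrho}}\Big\}.
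\end{align*}

\begin{theorem}\label{thm:besov}
Under Assumption \ref{ass:dim}, for all sufficiently large $n$ and uniformly in $2\le k\le n$,
\[
\inf_{\widehat f}\sup_{P\in\mathcal P^\alpha(\X)}\E\,\mathcal E(\widehat f)\approx\eps_1^*,
\qquad
\inf_{\widehat f}\sup_{P\in\mathcal P^\alpha(\X)}\E\|\widehat f-f_P\|_2^2\approx(\eps_2^*)^2 .
\]
The constants depend only on $\X,d,\alpha$ and $C_0$. The upper bounds use only the upper inequality in Assumption \ref{ass:dim}.
\end{theorem}

\begin{remark}\label{rem:noise}
If $\PP(|f_P(X,X')|\le t)\le C_*t^q$ for all $t>0$, then \eqref{excess} gives $\mathcal E(g)\le C_*t^{q+1}+\|g-f_P\|_2^2/t$. Optimizing over $t$ yields the fast rate $\E\,\mathcal E(\widehat f)\la(\eps_2^*)^{2(q+1)/(q+2)}$. We do not claim that this rate is optimal.
\end{remark}

\begin{remark}
The first entry of each minimum in \eqref{eps1} and \eqref{eps2} is attained by counting and one singular value decomposition. For the other entries we search over a net, and make no claim of computational efficiency.
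\end{remark}

\section{Discussions on Related Work}\label{sec:related}

The analysis of ranking through $U$-processes goes back to Cl\'emen\c con, Lugosi and Vayatis \cite{CLV}. Our starting point is the work of Lei and Shi \cite{LS}. Using all $\binom n2$ comparisons, they obtain squared error $n^{-\alpha/(\alpha+\varrho)}$ and excess ranking risk $n^{-\alpha/(2\alpha+2\varrho)}$ up to logarithms, with an improvement under the noise condition of Remark \ref{rem:noise}. Their smoothness assumption concerns a function that equals $f_P$ when there are no ties. The rates of Theorem \ref{thm:besov} are at least as fast for every $k\ge2$, and polynomially faster once $k$ is a power of $n$.

The effect of list length has mainly been studied for parametric utilities. Hajek, Oh and Xu \cite{HOX} show that the squared error in the Plackett--Luce model scales as $1/(mk)$, and that breaking lists into pairs is optimal up to logarithms. Khetan and Oh \cite{KO} weight the pairs according to their positions, and Negahban, Oh, Thekumparampil and Xu \cite{NOTX} treat low-rank multinomial logit models. Listwise training was advocated on empirical grounds by Cao et al.\ \cite{Cao}. Theorems \ref{thm:finite} and \ref{thm:pair} give a minimax separation between the two approaches, even though the test criterion is pairwise. To our knowledge, the dependence on $k$ in these theorems is new.

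The two extreme list lengths have close relatives in the literature. For $k=n$, the appearance of $\varrho$ in place of $2\varrho$ parallels the result of Graham, Niu and Powell \cite{GNP} on dyadic regression. For $k=2$, the exponent $2/3$ in \eqref{eps2} is that of matrices with monotone columns \cite{FMR,PCV}. Lee and Chen \cite{LC} study independent intransitive comparisons under an assumed nuclear norm bound, and Chatterjee \cite{Cha} applies singular value thresholding to comparison matrices. Here low rank is not assumed. It is a property of the far pairs under every distribution.

Several of our tools are borrowed. We use the minimum distance method of Yatracos \cite{Yat}, a count of dice in the spirit of Moon and Moser \cite{MM}, the barycentric spanners of Awerbuch and Kleinberg \cite{AK}, and the Gaussian convolution of \cite{HS,LS}. The lower bounds follow Assouad's method. In Theorem \ref{thm:pair}, the idea of upgrading a central limit theorem to total variation through the regularity of a lattice distribution is that of Valiant and Valiant \cite{VV}.

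\section{Proofs of the Upper Bounds}\label{sec:upper}

In this section $P\in\mathcal P_D$, $p_i:=\PP(X=i)$, $L:=\lceil\log n\rceil$, and $f:=f_P$ is viewed as a matrix. We construct a preliminary estimator, bound its far and near errors separately, and then denoise it.

\subsection{Pivots and Error Decomposition}\label{sec:decomp}

We begin with three reductions.

First, let $F_Y$ be the distribution function of $Y$, and attach to each object an independent uniform variable $W$. Then $U:=F_Y(Y-)+W(F_Y(Y)-F_Y(Y-))$ is uniform on $[0,1]$. The order of the $U$'s in a list is the observed order with ties broken by the $W$'s, and $f=\E[\sgn(U-U')\mid X,X']$. We write $Z=(X,U)$.

Second, we may assume $D\le cn/L$ for a small $c$, since otherwise the zero estimator suffices. If $k$ exceeds $k_0:=\lceil(n/D)^{1/3}\rceil$, cut each list, by index, into lists of length $k_0$. This loses at most half of the objects, and at length $k_0$ both rates are of order $\sqrt{D/n}$.

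Third, set aside half of the lists. These steps change $n$ by a constant factor. After renaming, we have $m$ lists, an independent sample of $n$ features, and
\begin{equation}\label{kD}
kD\le n .
\end{equation}

Let $w_i$ be the frequency of item $i$ in the independent sample plus $CL/n$. By Bernstein's inequality, with probability at least $1-1/n$,
\begin{equation}\label{weights}
w_i\ge\max\Big\{\frac{p_i}2,\frac1n\Big\}\ \text{ for all }i,\qquad \sum_iw_i\le2,\qquad\sum_i\frac{(p_i-w_i)^2}{w_i}\le\frac{CDL}{n}.
\end{equation}
Our final estimators take values in $[-1,1]$, so events of probability $O(1/n)$ can be ignored. We therefore fix weights satisfying \eqref{weights}. Let $\langle\cdot,\cdot\rangle_w$ and $\|\cdot\|_{r,w}$ be the inner product and norms for the measure $w\otimes w$. Note that $\|g\|_r\le4\|g\|_{r,w}$ and $\|g\|_{1,w}\le2\|g\|_{2,w}$.

Put $J:=\max\{1,\lfloor k/3\rfloor\}$, so that $J\asymp k$ and $mJ^2\asymp nk$. In list $l$ select, by index, $J$ \emph{left objects} $Z_{la}$, $J$ \emph{right objects} $Z'_{lb}$, and $J$ \emph{pivots}. Define
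\[
\kappa_l(u,u'):=\I\{\text{at most $L$ pivots of list $l$ have their $U$-value between $u$ and $u'$}\}
\]
and $\bar\kappa:=m^{-1}\sum_l\kappa_l$. If $J\le L$ then $\kappa_l\equiv1$ and no pivots are needed; this covers $k=2$. A left--right pair is \emph{near} if $\kappa_l=1$ and \emph{far} otherwise. The observed order determines which is the case.

The near pairs give the matrix
\[
A_{ij}:=\frac1{mJ^2}\sum_{l,a,b}\sgn(U_{la}-U'_{lb})\,\kappa_l(U_{la},U'_{lb})\,\I\{X_{la}=i,\ X'_{lb}=j\}.
\]
For the far pairs, let $\Psi(x,x'):=e_xe_{x'}^{\top}/\sqrt{w_xw_{x'}}$, where $(e_i)$ is the standard basis of $\R^D$, and define
\begin{gather*}
H_l(z,z'):=\sgn(u-u')\big(1-\kappa_l(u,u')\big)\,\I\Big\{w_xw_{x'}\ge\frac1{Dn}\Big\}\,\Psi(x,x'),\\
\widehat B:=\frac1{mJ^2}\sum_{l,a,b}H_l(Z_{la},Z'_{lb}).
\end{gather*}
Let $\widetilde B$ be a best approximation of $\widehat B$ of rank at most $JL$ in the Frobenius norm $\|\cdot\|_F$. The preliminary estimator is
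\[
\widetilde f_{ij}:=\frac{A_{ij}}{w_iw_j}+\frac{\widetilde B_{ij}}{\sqrt{w_iw_j}} .
\]

Write $\E_0$ and $\PP_0$ for expectation and probability given the pivots. Set
\[
\Xi:=A-\E_0A,\qquad \bar B:=\E_0\big[\sgn(U-U')(1-\bar\kappa(U,U'))\Psi(X,X')\big],
\]
where $Z,Z'$ are fresh independent objects. Since $\E_0A_{ij}+\sqrt{w_iw_j}\,\bar B_{ij}=p_ip_jf_{ij}$, we obtain
\begin{equation}\label{decomp}
\widetilde f_{ij}=f_{ij}+\frac{\Xi_{ij}}{w_iw_j}+R_{ij},\qquad
R_{ij}:=\frac{(\widetilde B-\bar B)_{ij}}{\sqrt{w_iw_j}}+\Big(\frac{p_ip_j}{w_iw_j}-1\Big)f_{ij}.
\end{equation}
We call $R$ the \emph{far term} and $\Xi$ the \emph{near term}.

\subsection{Bounding the Far Term}

Averaged over the pivots, the far kernel $\sgn(u-u')(1-\kappa_l(u,u'))$ equals $\beta(u-u')$, where
\[
\beta(t):=\sgn(t)\,\PP\big(\mathrm{Bin}(J,|t|)>L\big),\qquad |t|\le1 .
\]
Removing the near pairs removes the jump of the sign function, and this makes the rank small.

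\begin{lemma}\label{lem:rank}
There is a function $\beta_0(u,u')$, a sum of at most $JL$ products of a function of $u$ and a function of $u'$, such that $|\beta(u-u')-\beta_0(u,u')|\le C/n$ on $[0,1]^2$.
\end{lemma}
\begin{proof}
If $J\le L$ then $\beta=0$. Otherwise $\beta$ is, on $[0,1]$, a Bernstein polynomial of degree $J$ with coefficients in $\{0,1\}$. Its $L$-th derivative is $J!/(J-L)!$ times a convex combination of $L$-th differences of these coefficients, so $|\beta^{(L)}|\le(2J)^L$. The polynomial is divisible by $t^{L+1}$, so its odd extension is $L$ times continuously differentiable on $[-1,1]$.

Cut $[0,1]$ into $J$ equal intervals. On each, expand $u\mapsto\beta(u-u')$ to order $L-1$ around the midpoint. This uses $JL$ products in total, and the error is at most $(2J)^L(2J)^{-L}/L!=1/L!\le e^e/n$.
\end{proof}

We use the following inequality of Tropp \cite[Theorem I]{Tro}. If $S_1,\dots,S_m$ are independent centered $D\times D$ matrices and $\|\cdot\|$ is the operator norm, then
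\begin{equation}\label{tropp}
\E\Big\|\sum_lS_l\Big\|^2\le C\log(2D)\max\Big\{\Big\|\sum_l\E S_lS_l^\top\Big\|,\Big\|\sum_l\E S_l^\top S_l\Big\|\Big\}+C\log^2(2D)\,\E\max_l\|S_l\|^2 .
\end{equation}

\begin{lemma}\label{lem:noise}
One can write $\widehat B-\E_0\widehat B=E_1+E_2$ with $\E_0\|E_1\|_F^2\le CD/n$ and $\E_0\|E_2\|^2\la D/(nk)$.
\end{lemma}
\begin{proof}
Let $Q$ and $Q'$ denote integration of the first and the second argument with respect to the law of $Z$. Hoeffding's decomposition reads
\[
H_l-QQ'H_l=(I-Q)Q'H_l+Q(I-Q')H_l+H_l^\circ,\qquad H^\circ_l:=(I-Q)(I-Q')H_l .
\]
Let $E_1$ collect the contributions of the first two terms. By \eqref{weights},
\[
\|Q'H_l(z)\|_F^2\le\frac1{w_x}\sum_j\frac{p_j^2}{w_j}\le\frac2{w_x},\qquad \E\frac1{w_X}\le2D .
\]
Thus each of the two contributions is an average of $mJ$ independent centered matrices with mean squared Frobenius norm at most $4D$. This proves the first bound.

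The remainder is $E_2=(mJ^2)^{-1}\sum_lS_l$ with $S_l:=\sum_{a,b}H_l^\circ(Z_{la},Z'_{lb})$. The summands of $S_l$ are orthogonal, and $H_l\mapsto H_l^\circ$ is an orthogonal projection. Hence for a unit vector $y$,
\[
\E_0|S_l^\top y|^2\le J^2\,\E_0|H_l^\top y|^2\le J^2\sum_{i,j}\frac{p_ip_j}{w_iw_j}y_i^2\le4J^2D ,
\]
and likewise for $S_ly$. The first maximum in \eqref{tropp} is therefore at most $CnkD$.

For the second, put $V_l:=\sum_{a,b}\|H_l(Z_{la},Z'_{lb})\|_F^2$, and write $\|\cdot\|_{(q)}$ for the $q$-th moment norm under $\E_0$. Symmetrize in the left and then in the right objects, at a total cost of a factor $4$. The $2L$-th moment norm of a Hilbert-valued Rademacher chaos of order two is at most $2L-1$ times its second moment norm \cite[Theorem 3.2.2]{PG}. So
\[
\big\|\,\|S_l\|_F^2\,\big\|_{(L)}\le CL^2\|V_l\|_{(L)},\qquad V_l\le\sum_{a,b}\min\Big\{Dn,\frac1{w_{X_{la}}w_{X'_{lb}}}\Big\}.
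\]
By Bernstein's inequality, a sum $T$ of independent variables in $[0,b_0]$ satisfies $\|T\|_{(L)}\le C(\E T+Lb_0)$. Apply this to the sum over $b$, for each $a$ and given the left objects, and then to $\sum_a1/w_{X_{la}}$. Using \eqref{kD}, we get
\[
\|V_l\|_{(L)}\le CJD\Big\|\sum_a\frac1{w_{X_{la}}}\Big\|_{(L)}+CJLDn\le CJD(JD+Ln)+CJLDn\le CLnkD .
\]
Since $m^{1/L}\le e$, it follows that $\E_0\max_l\|S_l\|^2\le CL^3nkD$. Now apply \eqref{tropp} and divide by $(mJ^2)^2\asymp(nk)^2$.
\end{proof}

\begin{proposition}\label{prop:far}
$\E\|R\|_{2,w}^2\la D/n$.
\end{proposition}
\begin{proof}
Write $p_ip_j-w_iw_j=(p_i-w_i)p_j+w_i(p_j-w_j)$. By \eqref{weights}, the second part of $R$ has squared norm at most $CDL/n$. The first part has norm $\|\widetilde B-\bar B\|_F$.

For any scalar function $\phi(Z,Z')$, the Cauchy--Schwarz inequality and \eqref{weights} give
\begin{equation}\label{bessel}
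\|\E_0[\phi\,\Psi]\|_F^2\le4\,\E_0\phi^2 .
\end{equation}
Let $B_0:=\E[\beta_0(U,U')\Psi(X,X')]$, a matrix of rank at most $JL$. The pairs with $w_iw_j<1/(Dn)$ have probability at most $4D/n$, so $\|\E_0\widehat B-\bar B\|_F^2\le16D/n$.

By exchangeability, a pair is near with probability at most $2(L+1)/(J+1)$. The $\kappa_l$ are i.i.d.\ indicators, so $\iint\operatorname{Var}\bar\kappa(u,u')\,du\,du'\le CL/(mJ)$. Together with Lemma \ref{lem:rank} and \eqref{bessel}, this gives $\E\|\bar B-B_0\|_F^2\le CL/n$.

By Lemma \ref{lem:noise} we can thus write $\widehat B=B_0+E_1'+E_2$ with $\E\|E_1'\|_F^2\la D/n$. The optimality of $\widetilde B$ implies $\|\widetilde B-B_0\|_F^2\le2\langle\widetilde B-B_0,E_1'+E_2\rangle$. As $\widetilde B-B_0$ has rank at most $2JL$,
\[
\|\widetilde B-B_0\|_F\le2\|E'_1\|_F+2\sqrt{2JL}\,\|E_2\| .
\]
The mean square of the right-hand side is $\la D/n$.
\end{proof}

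\subsection{Bounding the Near Term}

Apply Chernoff's bound to a grid of intervals in each list. For a large $C_1$ and $\Lambda:=6C_1L$, each of the following events has probability at least $1-1/n$.
\begin{itemize}
\item[$\Omega_1$:] Every subinterval of $[0,1]$ of length $C_1L/J$ contains more than $L$ pivots of every list.
\item[$\Omega_2$:] Every interval of length $2C_1L/J$ contains at most $\Lambda$ right objects of any one list.
\end{itemize}
On $\Omega_1$ we have $\kappa_l(u,u')=0$ whenever $|u-u'|>C_1L/J$, so $\int\kappa_l(u,u')\,du\le\Lambda/J$. Hence the symmetric matrix $\rho_{ij}:=\E_0[\bar\kappa(U,U')\I\{X=i,X'=j\}]$ satisfies
\begin{equation}\label{rho}
\rho_{ij}\le p_ip_j,\qquad\sum_j\rho_{ij}\le\Lambda p_i/J .
\end{equation}
For a matrix $g$, put $\Xi(g):=\sum_{i,j}\Xi_{ij}g_{ij}$ and $\sigma^2(g):=\sum_{i,j}\rho_{ij}g_{ij}^2$.

\begin{proposition}\label{prop:near}
On $\Omega_1$ we have $\E_0\,\Xi(g)^2\le C\Lambda\sigma^2(g)/(nk)$. Moreover, for every $T>0$, the inequality
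\begin{equation}\label{bern}
|\Xi(g)|\le C\sigma(g)\sqrt{\frac{\Lambda T}{nk}}+C\|g\|_\infty\frac{\Lambda T}{nk}
\end{equation}
holds on $\Omega_2$ outside an event of $\PP_0$-probability at most $2e^{-T}$.
\end{proposition}
\begin{proof}
Let $h_l(z,z'):=\sgn(u-u')\kappa_l(u,u')g_{xx'}$ and $\Sigma:=\sum_{l,a,b}h_l(Z_{la},Z'_{lb})$. Then $mJ^2\,\Xi(g)=\Sigma-\E_0\Sigma$ and $\sum_l\E_0h_l^2=m\sigma^2(g)$. By Cauchy--Schwarz,
\begin{equation}\label{band}
(Q|h_l|)^2\le(\Lambda/J)\,Q(h_l^2),
\end{equation}
and the same holds for $Q'$. The variance of the sum over list $l$ is at most
\[
J^2\E_0h_l^2+J^3\E_0(Qh_l)^2+J^3\E_0(Q'h_l)^2\le(1+2\Lambda)J^2\,\E_0h_l^2,
\]
which proves the first claim.

Let $|\theta|\le1/(2\Lambda\|g\|_\infty)$. We use twice that $\E e^y\le\exp(\E y+\E y^2)$ when $|y|\le1$. Fix right objects in $\Omega_2$. The variables $y_{la}:=\theta\sum_bh_l(Z_{la},Z'_{lb})$ are then independent, and each has at most $\Lambda$ nonzero summands. So $|y_{la}|\le1/2$ and $y_{la}^2\le\Lambda\theta^2\sum_bh_l^2(Z_{la},Z'_{lb})$. Integrating out the left objects bounds $e^{\theta\Sigma}$ by $\exp(\sum_{l,b}y'_{lb})$, where
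\[
y'_{lb}:=J\,Q(\theta h_l+\Lambda\theta^2h_l^2)(Z'_{lb}).
\]
Under $\PP_0$ these variables are independent and satisfy $|y'_{lb}|\le\frac32J|\theta|\,Q|h_l|\le\frac34$. By \eqref{band}, also $(y'_{lb})^2\le\frac94J\Lambda\theta^2Q(h_l^2)$. Therefore
\[
\E_0\big[e^{\theta(\Sigma-\E_0\Sigma)}\,\I_{\Omega_2}\big]\le\exp\big(4\Lambda\theta^2mJ^2\sigma^2(g)\big),
\]
and Chernoff's method gives \eqref{bern}.
\end{proof}

\subsection{Denoising the Preliminary Estimator}

\begin{lemma}\label{lem:net}
For $1/(2n)\le t\le1$, the set $\{f_P:P\in\mathcal P_D\}$ has a $t$-net $\mathcal F_t\subset[-1,1]^{D\times D}$ in the maximum norm with $\log|\mathcal F_t|\le CLD/t$.
\end{lemma}
\begin{proof}
Let $F_i$ be the distribution function of $Y$ given $X=i$, so that $f_{ij}=\int(F_j(y-)+F_j(y)-1)\,dF_i(y)$. Let $M:=\lceil4/t\rceil$, and replace each law by the uniform law on its quantiles of levels $(b-\frac12)/M$, $b=1,\dots,M$. Each $F_i$ changes by at most $1/M$, so by skew-symmetry each $f_{ij}$ changes by at most $4/M$. The new matrix is determined by the weak order of $DM$ numbers, and there are at most $(DM)^{DM}$ such orders.
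\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:finite}]
By \eqref{excess} it is enough to treat the two norms. The case of observed labels follows from $k=n$. For each entry of the minima in \eqref{eps1} and \eqref{eps2} we give an estimator; the choice among them depends only on $m,k,D$. Let $\pi$ denote truncation to $[-1,1]$. We work on $\Omega_1\cap\Omega_2$, and $R$ is always bounded by Proposition \ref{prop:far}.

\emph{The $\mathcal L_1$ error.} By \eqref{decomp}, $\|\pi(\widetilde f)-f\|_{1,w}\le\sum_{i,j}|\Xi_{ij}|+\|R\|_{1,w}$. Proposition \ref{prop:near} and \eqref{rho} give
\[
\E_0\sum_{i,j}|\Xi_{ij}|\le D\Big(\sum_{i,j}\E_0\Xi_{ij}^2\Big)^{1/2}\la D\Big(\frac{\sum_{i,j}\rho_{ij}}{nk}\Big)^{1/2}\la\frac{D}{\sqrt{nk^2}} .
\]
This is the first entry in \eqref{eps1}.

For the second, let $t:=(D/(nk^2))^{1/3}$ and $\mathcal G:=\{\sgn(f'-f''):f',f''\in\mathcal F_t\}$. Let $\widehat f$ minimize $\max_{g\in\mathcal G}|\langle f'-\widetilde f,g\rangle_w|$ over $f'\in\mathcal F_t$, and let $f^\circ\in\mathcal F_t$ be within $t$ of $f$. Testing with $g=\sgn(\widehat f-f^\circ)$ shows
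\[
\|\widehat f-f^\circ\|_{1,w}\le2\max_{g\in\mathcal G}|\langle f^\circ-\widetilde f,g\rangle_w|\le8t+2\|R\|_{1,w}+2\max_{g\in\mathcal G}|\Xi(g)| .
\]
Each $g\in\mathcal G$ has $\sigma^2(g)\le\Lambda/J$. Take $T=CLD/t$ in \eqref{bern} and use a union bound. Outside an event of probability $1/n$, the last maximum is $\la t+kt^2$. Finally, $kt\le1$ by \eqref{kD}.

\emph{The squared error.} Fix $\tau\in\{0,\ 1/(km^{1/4}),\ \infty\}$, and let $\mathcal S:=\{i:w_i\le\tau\}$ be the set of rare items. Outside $\mathcal S^2$ we output $\pi(\widetilde f)$. There one of the two weights exceeds $\tau$, so Proposition \ref{prop:near} and \eqref{rho} give
\begin{equation}\label{heavy}
\E_0\sum_{(i,j)\notin\mathcal S^2}\frac{\Xi_{ij}^2}{w_iw_j}\la\frac1{nk}\sum_{(i,j)\notin\mathcal S^2}\frac{\rho_{ij}}{w_iw_j}\la\frac D{nk}\min\Big\{D,\frac1{k\tau}\Big\}.
\end{equation}
For $\tau=0$ the set $\mathcal S$ is empty, and we obtain the first entry in \eqref{eps2}.

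For the other two values of $\tau$, put
\[
\mu:=\min\{1,2D\tau\}\ge P_\X(\mathcal S),\qquad t:=\Big(\frac D{n\mu}\Big)^{1/3}\le1,\qquad\delta^2:=\frac{\mu t^2}k=\frac D{tnk}.
\]
Let $t_j:=2^{-j}t$, and let $j_1$ be the first index with $t_{j_1}\le1/n$. On $\mathcal S^2$ we output the element $\widehat f$ of $\mathcal F_{t_{j_1}}$ that minimizes $\|(\widehat f-\widetilde f)\I_{\mathcal S^2}\|_{2,w}$. Let $f^\circ\in\mathcal F_{t_{j_1}}$ be within $1/n$ of $f$, and set $g:=(\widehat f-f^\circ)\I_{\mathcal S^2}$. By \eqref{decomp},
\begin{equation}\label{basic}
\|g\|_{2,w}^2\le2\langle\widetilde f-f^\circ,g\rangle_w\le2\,\Xi(g)+2\big(\|R\|_{2,w}+2/n\big)\|g\|_{2,w}.
\end{equation}

We bound $\Xi(g)$ by chaining, with all matrices restricted to $\mathcal S^2$. By \eqref{rho}, any such matrix $g'$ satisfies
\[
\sigma(g')\le\min\big\{2\|g'\|_{2,w},\ \|g'\|_\infty\sqrt{\mu\Lambda/J}\big\}.
\]
Link each element of $\mathcal F_{t_j}$ to an element of $\mathcal F_{t_{j-1}}$ within distance $3t_j$. Apply \eqref{bern} to all links of level $j$ with $T=CLD/t_j$, and to all differences of two elements of $\mathcal F_t$ with $T=CLD/t$. The exceptional probability is $O(1/n)$. A link of level $j$ contributes
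\[
\la\Big(\frac{\mu t_jD}{nk^2}\Big)^{1/2}+\frac D{nk}\le2\delta^2,
\]
and there are $O(L)$ levels. The difference $g_0$ of the ancestors of $\widehat f$ and $f^\circ$ in $\mathcal F_t$ has $\|g_0-g\|_\infty\le6t$, hence $\sigma(g_0)\la\|g\|_{2,w}+\delta$. It contributes $\la\delta\|g\|_{2,w}+\delta^2$.

Inserting these bounds in \eqref{basic} gives $\|g\|^2_{2,w}\la\delta^2+\|R\|_{2,w}^2+n^{-2}$. For $\tau=\infty$ we have $\delta^2=(D/n)^{2/3}/k$, the third entry in \eqref{eps2}. For $\tau=1/(km^{1/4})$ we have $1/t\le(2n\tau)^{1/3}\le2m^{1/4}$. Then both $\delta^2$ and \eqref{heavy} are $\la Dm^{1/4}/(nk)$, the second entry.
\end{proof}

\section{Proofs of the Lower Bounds}\label{sec:lower}

All lower bounds come from one family of distributions. Its label laws are perturbed on short intervals, and a list can detect a perturbation only if another of its labels falls in the same interval.

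\subsection{A Family of Distributions}

Fix integers $G,K\ge1$, a multiple $N$ of $K$, a mass $\gamma\le1/G$ and an amplitude $0<a\le1/(48K)$. Put $\ell:=1/(3K)$ and $\theta:=24Ka\le1/2$.

There are $G$ groups of items. Each group has $N$ \emph{rows} and $N$ \emph{probes}, all of probability $\gamma/(2N)$. If $G\gamma<1$, one \emph{neutral} item carries the remaining mass and has label uniform on $(-1,1)$.

For group $j\in\{1,\dots,G\}$, let $\lambda_j$ be the uniform law on $\{j<|y|<j+1\}$. Cut $[j+\frac13,j+\frac23]$ into intervals $I_{j1},\dots,I_{jK}$ of length $\ell$. Let $\nu_{jb}$ be uniform on $I_{jb}\cup(-I_{jb})$. Let $\varphi_{jb}$ equal $-1$ on the lower half of $I_{jb}$, $1$ on its upper half, and $0$ elsewhere. For each $b$, there are $N/K$ probes \emph{of type $b$}, with label law $(\lambda_j+\nu_{jb})/2$. Row $i$ has label law
\[
\lambda_j(dy)+\frac\theta2\sum_{b=1}^K\omega_{ib}\,\varphi_{jb}(y)\,dy,\qquad\omega_{ib}\in\{-1,1\}.
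\]
Call the resulting distribution $P_\omega$ and write $f_\omega:=f_{P_\omega}$. Ties have probability zero, and every label law in group $j$ dominates $\lambda_j/2$.

\begin{lemma}\label{lem:assouad}
We have $\|f_\omega\|_\infty\le a$ and $\|f_\omega\|_2^2\le G\gamma^2a^2$. Suppose that changing any one sign $\omega_{ib}$ changes the law of the estimator's input by at most $1/2$ in total variation. Then
\[
\max_\omega\E\,\mathcal E(\widehat f)\ge G\gamma^2a/48,\qquad\max_\omega\E\|\widehat f-f_\omega\|_2^2\ge G\gamma^2a^2/144 .
\]
\end{lemma}
\begin{proof}
The bilinear form $\iint\sgn(y-y')\,\mu(dy)\mu'(dy')$ vanishes if both measures are symmetric about $0$. If $\mu=\varphi_{jb}\,dy$, which has total mass zero, the form depends only on the restriction of $\mu'$ to $I_{jb}$. It equals $\ell^2/2$ when this restriction is Lebesgue measure, and $0$ when it is $\varphi_{jb}\,dy$.

Put $\bar\omega_i:=\ell\sum_b\omega_{ib}\in[-\frac13,\frac13]$. For rows $i,i'$ and a probe $o$ of type $b$, all in the same group, we get
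\begin{equation}\label{entries}
f_\omega(i,o)=\frac a2(\omega_{ib}+\bar\omega_i),\qquad f_\omega(i,i')=a(\bar\omega_i-\bar\omega_{i'}).
\end{equation}
Apart from these entries and their transposes, $f_\omega$ vanishes. This gives the norm bounds, and shows that $\omega_{ib}f_\omega(i,o)\ge a/3$.

The pairs $(i,o)$ have total mass $G\gamma^2/4$. For uniformly random $\omega$, the estimator orders each of them wrongly with probability at least $1/4$. A wrong order costs at least $a/3$ in \eqref{excess} and at least $a^2/9$ in squared error.
\end{proof}

\subsection{Bounding the Information in a List}

Let $d_H^2(\mu,\mu'):=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. Recall that $d_H$ is a metric which dominates total variation, and that $d_H^2$ is subadditive on products and at most the $\chi^2$-divergence.

\begin{lemma}\label{lem:info}
Let $\omega,\omega'$ differ in one sign, and let $d_H$ be the distance between the two laws of the data. If the labels are observed, then $d_H^2\le Cn\gamma a^2K/N$. If only the lists are observed and $1\le k\gamma\le N$, then
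\[
d_H^2\le C\,\frac{m(k\gamma)^3a^2\log(3K)}{NK}.
\]
\end{lemma}
\begin{proof}
Let the sign be $\omega_{ib}$, with row $i$ in group $j$. The two label densities of this row differ by $\pm\theta\varphi_{jb}$ and are at least $1/4$ on $(j,j+1)$. Their $\chi^2$-divergence is at most $4\theta^2\ell$, which gives the first claim.

Now consider one list. Condition on the set of indices carrying item $i$ and on the set of indices carrying an item of group $j$. Let $n_1\le n_2$ be their sizes. These sets have the same law under $\omega$ and $\omega'$. Given them, the objects are independent. The $n_2$ labels in group $j$ have densities at most $1$ on $(j,j+1)$, and no other label falls there.

We switch the laws of the $n_1$ labels of item $i$ one at a time. In one switch, the other $k-1$ objects have the same law on both sides. Reveal their items and labels, and reveal the switched label if it lies outside $(j,j+1)$. The other labels cut $(j,j+1)$ into gaps $\Gamma$, and all that remains to be observed is the gap containing the switched label. The squared Hellinger distance of one switch is therefore at most
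\[
4\theta^2\,\E\sum_\Gamma\frac1{|\Gamma|}\Big(\int_\Gamma\varphi_{jb}\Big)^2 .
\]
A gap contributes only if one of its endpoints is a label in $I_{jb}$, and then it contributes at most $\min\{|\Gamma|,\ell^2/|\Gamma|\}$. Its other endpoint is either another label, or one of $j,j+1$, in which case $|\Gamma|\ge1/3$. Summing over the possible endpoints, the expectation is at most
\[
n_2\ell\Big(6\ell^2+2n_2\int_0^1\min\{y,\ell^2/y\}\,dy\Big)\le Cn_2^2\,\ell^3\log(1/\ell).
\]
By the triangle inequality over the $n_1$ switches, one list has squared Hellinger distance at most $C\theta^2\ell^3\log(1/\ell)\,\E[n_1^2n_2^2]$.

Write one factor $n_1$ as a sum of $k$ indicators. With $p_i=\gamma/(2N)$, the Cauchy--Schwarz inequality and the moments of the binomial law give
\[
\E[n_1^2n_2^2]\le Ckp_i(1+kp_i)(1+k\gamma)^2\le C(k\gamma)^3/N .
\]
Since $\theta^2\ell^3\le Ca^2/K$, summing over the $m$ lists finishes the proof.
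\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:finite}]
Let $D':=\lfloor(D-1)/2\rfloor$, and let $c_0>0$ be small. Given $G$ and $K$ with $GK\le D'$, we always take $N:=K\lfloor D'/(GK)\rfloor$. Then at most $D$ items are used and $GN\asymp D$. Recall $K_1,K_2$ from \eqref{K} and $L=\lceil\log n\rceil$. We use three choices.
\begin{enumerate}
\item[(i)] $G=K=\gamma=1$ and $a^2=c_0N/n$.
\item[(ii)] $G=\gamma=1$, $K=\lfloor\min\{D',K_1\}\rfloor$ and $a^2=c_0NK/(mk^3L)$.
\item[(iii)] $\gamma=1/k$, $K=\lfloor\min\{D',K_2\}\rfloor$, $G=\min\{k,\lfloor D'/K\rfloor\}$ and $a^2=c_0NK/(mL)$.
\end{enumerate}
In each case $K^2a^2\le2c_0$, so the amplitude is admissible. For (ii) this holds because $NK^3\le nk^2$. For (iii) it holds because $N\le\max\{D/k,2K\}$, which gives $NK^3\le2m$.

For (i), the first bound of Lemma \ref{lem:info} gives $d_H^2\le Cc_0$. By Lemma \ref{lem:assouad}, the two risks are at least $c\sqrt{D/n}$ and $cD/n$, even with observed labels.

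For (ii) we may assume $k\le N$. Otherwise $K_1\le Ck^2$ and (i) already suffices. The second bound of Lemma \ref{lem:info} gives $d_H^2\le Cc_0$, so the ranking risk is at least $c(DK_1/(nk^2L))^{1/2}$.

For (iii) we have $k\gamma=1$, so again $d_H^2\le Cc_0$. The squared error is at least $cG\gamma^2a^2\ge cDK_2/(nkL)$.

The bound for the $\mathcal L_1$ error follows from \eqref{excess}.
\end{proof}

\subsection{Count-Based Estimators}

We show that the vector of win counts is nearly Gaussian, with variance at least $cmk^2/D^2$ in every direction.

\begin{proof}[Proof of Theorem \ref{thm:pair}]
Use the family above with $G=\gamma=1$ and $K=N=\lfloor D/2\rfloor$. Put $\bar n:=mk(k-1)/(2N)^2$ and $a:=c_0/\sqrt{\bar n}$. This amplitude is admissible because $m\ge CD^{48}$.

For an unordered pair $e$ of distinct items, let $n_e$ be the number of times they are compared. It has mean $\bar n$ and variance at most $mk^4$. By Chebyshev's inequality, all $n_e$ lie in $[\bar n/2,2\bar n]$ with probability at least $1-CD^6/m$. The law of the features does not depend on $\omega$, and we condition on features with this property.

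The remaining input of the estimator is the integer vector $S=(S_e)$, where $S_e$ counts the wins of the first item of $e$. It is a sum of $m$ independent vectors of Euclidean norm at most $k^2$. Let $\mu_\omega$ and $\Sigma_\omega$ be its mean and covariance. Since each label law dominates $\lambda_1/2$, we may generate the labels so that each object is independently \emph{plain} with probability $1/2$, and plain objects have label law $\lambda_1$.

\emph{Step 1: the covariance.} Up to an additive constant, $v^\top S$ is a sum of terms $\pm\frac12v_e\sgn(Y-Y')$ over compared pairs of objects. Condition on the set of plain objects. The second-order Hoeffding components of these terms are orthogonal to each other and to all first-order components. For two plain objects, the second-order component of $\sgn(Y-Y')$ has variance $1/3$. Hence $\operatorname{Var}(v^\top S)\ge\frac1{48}\sum_en_ev_e^2$, that is, $\Sigma_\omega\succeq c\bar nI$.

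\emph{Step 2: unit shifts.} Fix $e$. At least $n_e/k^2\ge m/(4D^2)$ lists contain both items of $e$. In each of them, mark one object of each of the two items. The other labels of the list leave at most $k-1$ gaps, so with probability at least $1/(4k)$ the marked objects are both plain and adjacent. Let $n'$ be the number of lists where this happens.

Exchanging the two marked labels in such a list preserves the law, changes $S_e$ by one, and changes no other coordinate. Given everything except these exchanges, $S$ is thus a fixed vector plus a $\mathrm{Bin}(n',1/2)$ variable in coordinate $e$. So a unit shift of this coordinate changes the law of $S$ in total variation by at most $C\,\E(1+n')^{-1/2}\le CD\sqrt{k/m}$.

\emph{Step 3: Gaussian approximation.} Let $\xi$ be an independent standard Gaussian vector and $\varsigma:=m^{3/8}$. Write $[\cdot]$ for coordinatewise rounding. By Step 2, the total variation distance between $S$ and $[S+\varsigma\xi]=S+[\varsigma\xi]$ is at most $CD^3\varsigma\sqrt{k/m}$.

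For any Borel set $O$, the third directional derivatives of $x\mapsto\PP(x+\varsigma\xi\in O)$ are at most $C\varsigma^{-3}$. Replace the $m$ summands of $S$, one at a time, by Gaussian vectors with the same mean and covariance. By Taylor's formula, this changes $\PP(S+\varsigma\xi\in O)$ by at most $Cmk^6\varsigma^{-3}$. Since $k\le D$, the law of $S$ is within $CD^6m^{-1/8}$ in total variation of the law of $[S^*+\varsigma\xi]$, where $S^*$ is Gaussian with mean $\mu_\omega$ and covariance $\Sigma_\omega$.

\emph{Step 4: comparing the Gaussians.} Let $\omega,\omega'$ differ in one sign. By \eqref{entries}, $f_\omega$ changes by at most $2a$ on one pair $e$, and by at most $2a\ell$ on at most $2N$ other pairs. Hence $|\mu_\omega-\mu_{\omega'}|\le C\bar na$. The law of each list changes by at most $Cka$ in total variation, so $\|\Sigma_\omega-\Sigma_{\omega'}\|_F\le Cmk^5a$. By Step 1 and Pinsker's inequality, the total variation distance between the two Gaussian laws is at most
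\[
C\frac{|\mu_\omega-\mu_{\omega'}|}{\sqrt{\bar n}}+C\frac{\|\Sigma_\omega-\Sigma_{\omega'}\|_F}{\bar n}\le Cc_0+\frac{CD^5}{\sqrt m}.
\]

Altogether, the two laws of the estimator's input are within $Cc_0+CD^6m^{-1/8}$. This is at most $1/2$ if $c_0$ is small and the constant in $m\ge CD^{48}$ is large. Lemma \ref{lem:assouad} gives ranking risk at least $a/48\ge cD/\sqrt{mk^2}$.
\end{proof}

\section{Deriving the Learning Rates under Besov Smoothness}\label{sec:besov}

We now reduce Theorem \ref{thm:besov} to Theorem \ref{thm:finite}. Fix $r\in\{1,2\}$ and define $h$ by $h^\alpha=\eps_r^*$. Each power in the definition of $\eps_r^*$ is the value of $\eps$ that equals the corresponding power in $\eps_r(D)$ when $D=\eps^{-\varrho/\alpha}$. All these powers increase with $D$, so
\begin{equation}\label{balance}
\eps_r(h^{-\varrho})\asymp h^\alpha,\qquad h^{-\varrho}\le n^{\varrho/(2\alpha+\varrho)} .
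\end{equation}
Also $h\to0$ uniformly in $k$, and $\eps_r(D)\le\eps_r(\lambda D)\le\lambda\eps_r(D)$ for $\lambda\ge1$.

\subsection{Bounding the Approximation Error}

Cover $\X$ by $N_0\le Ch^{-\varrho}$ disjoint cubes of diameter at most $h$. Let $V$ be the space of functions that are polynomials of degree less than $L=\lceil\log n\rceil$ on each cube. On one cube this space has dimension $D_0\le L^d$.

\begin{lemma}\label{lem:approx}
Under Assumption \ref{ass:besov}, there is $v_0\in V\otimes V$ with $|v_0|\le C_2:=2^{s+1}C_0$ and $\|v_0-f_P\|_2\le Ch^\alpha$.
\end{lemma}
\begin{proof}
Let $\xi$ be standard Gaussian in $\R^{2d}$ and put $F_h(z):=\sum_{j=1}^s(-1)^{j+1}\binom sj\E F(z+jh\xi)$. Then $|F_h|\le2^sC_0$ and $F-F_h=(-1)^s\,\E\Delta^s_{h\xi}F$. Minkowski's inequality gives $\|F-F_h\|_2\le Ch^\alpha$.

Differentiating the Gaussian density $L$ times in one direction produces a Hermite polynomial, whose mean absolute value is at most $\sqrt{L!}$. So the $L$-th directional derivatives of $F_h$ are at most $2^sC_0h^{-L}\sqrt{L!}$. On each product of two cubes, let $v_0$ be the Taylor polynomial of $F_h$ of degree $L-1$ at the center. Then $|v_0-F_h|\le2^sC_0/\sqrt{L!}\le Cn^{-1/2}\le Ch^\alpha$.
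\end{proof}

\subsection{Reduction to Finitely Many Items}

Since $P_\X$ is arbitrary, local Gram matrices may be badly conditioned. We avoid inverting them by showing that a polynomial is controlled by its averages on a few sets. A \emph{level set} is a set $A\cap\{v\ge0\}$, where $A$ is one of the cubes and $v\in V$.

\begin{lemma}\label{lem:norming}
Let $\widehat P$ be the empirical measure of any $n$ points of $\X$. There are level sets $S_1,\dots,S_{D_1}$, at most $\Lambda_0:=D_0(1+\lfloor\log_2n\rfloor)$ in each cube, such that for all $v\in V$,
\[
\int|v|^r\,d\widehat P\le16D_0\sum_i\widehat P(S_i)\,|\widehat a_i(v)|^r,\qquad\text{where }\ \widehat a_i(v):=\frac1{\widehat P(S_i)}\int_{S_i}v\,d\widehat P .
\]
\end{lemma}
\begin{proof}
Fix a cube $A$ and $0\le j\le\log_2n$. Consider the functionals $v\mapsto\int_Sv\,d\widehat P$, where $S\subset A$ is a level set containing at least $2^j$ and fewer than $2^{j+1}$ of the points. There are finitely many such functionals, and their span has dimension at most $D_0$. Select among them a basis of the span with maximal absolute determinant, and let $\mathcal I_j$ index the corresponding sets. By Cramer's rule, each of the functionals is a combination of this basis with coefficients in $[-1,1]$.

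Let $x\in A$ be a sample point with $v(x)>0$. The level set $S=A\cap\{v\ge v(x)\}$ belongs to one of the classes $j$, and
\[
v(x)\le\frac1{\widehat P(S)}\int_Sv\,d\widehat P\le2\sum_{i\in\mathcal I_j}|\widehat a_i(v)| .
\]
These sets are nested as $x$ varies, so fewer than $2^{j+1}$ points lead to the same $j$. Such points contribute at most $8D_0\sum_{i\in\mathcal I_j}\widehat P(S_i)|\widehat a_i(v)|^r$ to the integral. Sum over $j$ and the cubes, and repeat the argument for $-v$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:besov}]
Set aside half of the lists, or half of the only list if $m=1$. At the cost of constants, we may then assume that we have an independent sample of $n$ features. Let $\widehat P$ be its empirical measure, and take the sets of Lemma \ref{lem:norming}. Note that $D_1\le N_0\Lambda_0\la h^{-\varrho}$. Let $a_i(v)$ be the $P_\X$-average of $v$ on $S_i$, taken to be $0$ if $P_\X(S_i)=0$.

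\emph{Step 1: comparing $\widehat P$ with $P_\X$.} Intersections of two level sets cut out at most $N_0(2n+1)^{2D_0}$ subsets of any $2n$ points. By the relative deviation inequalities of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}, with probability at least $1-1/n$ every such intersection $S$ satisfies
\begin{equation}\label{vc}
\big|\widehat P(S)^{1/2}-P_\X(S)^{1/2}\big|\le\eta:=C\sqrt{D_0L/n}.
\end{equation}
Fix a sample with this property. For all $v\in V$ with $|v|\le1$ and all $i$, we claim that
\begin{equation}\label{transfer}
\int|v|^r\,dP_\X\le2\int|v|^r\,d\widehat P+4N_0\eta^2,\qquad\widehat P(S_i)\,|\widehat a_i(v)-a_i(v)|^2\le C\eta^2 .
\end{equation}
The first inequality follows by integrating $P_\X(S)\le2\widehat P(S)+2\eta^2$ over the level sets of $\pm v$. The second is trivial if $\widehat P(S_i)\le\eta^2$. Otherwise \eqref{vc} gives $|(\widehat P-P_\X)(S)|\le3\eta\widehat P(S_i)^{1/2}$ for every intersection $S$ of $S_i$ with a level set. It remains to integrate over levels in the identity
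\[
\widehat P(S_i)\big(\widehat a_i(v)-a_i(v)\big)=\int_{S_i}\big(v-a_i(v)\big)\,d(\widehat P-P_\X).
\]

\emph{Step 2: the finite problem.} Give each cube $\Lambda_0$ slots, and put its sets $S_i$ in distinct slots. Every object in the lists picks one slot of its cube uniformly at random. It receives item $i$ if that slot holds $S_i$ and its feature lies in $S_i$. Otherwise it receives item $0$.

The pairs (item, label) are i.i.d., and item $i\ge1$ has probability $p_i=P_\X(S_i)/\Lambda_0$. For items $i,j\ge1$ of positive probability, the target matrix $M$ of this problem has as its $(i,j)$ entry the average of $f_P$ on $S_i\times S_j$. By Theorem \ref{thm:finite} and \eqref{balance}, there is an estimator $\widehat M$ with entries in $[-1,1]$ such that
\begin{equation}\label{Mhat}
\E\sum_{i,j\ge1}p_ip_j|\widehat M_{ij}-M_{ij}|^r\la h^{r\alpha}.
\end{equation}

\emph{Step 3: reconstruction.} For $g\in V\otimes V$, let $\widehat Tg$ and $Tg$ be the matrices with entries $(\widehat a_i\otimes\widehat a_j)(g)$ and $(a_i\otimes a_j)(g)$. Define
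\[
|B|_r:=\Big(\sum_{i,j\ge1}\widehat P(S_i)\widehat P(S_j)|B_{ij}|^r\Big)^{1/r}.
\]
Let $\widehat f$ minimize $|\widehat Tg-\widehat M|_r$ over all $g\in V\otimes V$ with $|g|\le C_2$.

Fixing or averaging one argument of a bounded element of $V\otimes V$ leaves a bounded element of $V$. So Lemma \ref{lem:norming} and \eqref{transfer} can be applied to the two arguments in turn. Since $N_0\Lambda_0\eta^2\la h^{2\alpha}$ and $\sum_i\widehat P(S_i)\le\Lambda_0$, we obtain
\begin{gather*}
\|\widehat f-v_0\|_r\la|\widehat T(\widehat f-v_0)|_r+h^\alpha\le2|\widehat Tv_0-\widehat M|_r+h^\alpha,\\
|\widehat Tv_0-Tv_0|_r\la h^\alpha .
\end{gather*}
Finally, $\widehat P(S_i)\le2\Lambda_0p_i+2\eta^2$ by \eqref{vc}, and the entries of $Tv_0-\widehat M$ are bounded. With Jensen's inequality for $Tv_0-M$, this gives
\[
|Tv_0-\widehat M|_r\la\|v_0-f_P\|_2+\Big(\sum_{i,j\ge1}p_ip_j|\widehat M_{ij}-M_{ij}|^r\Big)^{1/r}+h^\alpha .
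\]
Lemma \ref{lem:approx} and \eqref{Mhat} now yield $\E\|\widehat f-f_P\|_r^r\la h^{r\alpha}=(\eps_r^*)^r$. The bound on the ranking risk follows from \eqref{excess}.
\end{proof}

\subsection{Embedding the Hard Distributions}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:besov}]
Distances in $\R^d$ are taken in the maximum norm. Fix two points of $\X$ at distance $4r_0>0$. By Assumption \ref{ass:dim}, $\X$ contains at least $c_\X h^{-\varrho}$ points at mutual distances greater than $h$. At least half of them are at distance at least $2r_0$ from one of the two fixed points, which we call $x_0$.

Take $D\asymp h^{-\varrho}$ of these points $x_i$. For large $n$ we have $3\le D\le n$ and $h\le r_0$. Consider the families from the proof of the lower bounds in Theorem \ref{thm:finite}: (i) and (ii) if $r=1$, and (i) and (iii) if $r=2$. Place the rows and probes at the points $x_i$ and the neutral item at $x_0$. By \eqref{balance}, these families give the asserted lower bounds. It remains to verify Assumption \ref{ass:besov}. By Lemma \ref{lem:assouad}, they satisfy
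\[
\|f_\omega\|_2\le C\sqrt{c_0}\,h^\alpha,\qquad\|f_\omega\|_\infty\le C\sqrt{c_0}.
\]

Let $\zeta:\R^d\to[0,1]$ be smooth, equal to $1$ on $[-\frac14,\frac14]^d$, and supported in $(-\frac12,\frac12)^d$. Extend $f_\omega$ by
\[
F(x,x'):=\sum_{i,j}f_\omega(i,j)\,\zeta\Big(\frac{x-x_i}h\Big)\zeta\Big(\frac{x'-x_j}h\Big),
\]
where the sum runs over rows and probes. We distinguish three ranges of $u$.

If $|u|\le h/(4s)$, then $\Delta_u^sF$ vanishes on the support of $P_\X\otimes P_\X$.

If $h/(4s)<|u|\le r_0/s$, consider the translation by $ju$ for $0\le j\le s$. It moves no pair involving $x_0$ into the support of $F$, and it moves at most one pair of atoms into the support of each summand. All rows and probes have equal mass, so $\|\Delta_u^sF\|_2\le2^s\|f_\omega\|_2$.

If $|u|>r_0/s$, then $\|\Delta^s_uF\|_2\le2^s\|f_\omega\|_\infty$.

In every case $\|\Delta_u^sF\|_2\le C\sqrt{c_0}\,|u|^\alpha$. Assumption \ref{ass:besov} therefore holds once $c_0$ is small enough.
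\end{proof}

\end{document}
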